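# Almost Every Light Chinese Design of Fixed Weight $w$ Identifies $2^{\Theta(w)}$ Carriers from Exact Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The light Chinese design of Erlich, Gordon, Brand, Hannon and Mitra pools $n$ specimens by their residues modulo $w$ windows of size about $\sqrt n$, and is guaranteed to find $w-1$ carriers. We determine, up to the base of the exponential, how far this guarantee can be raised when each pool reports its exact number of carriers. For fixed $w$ and $n\to\infty$, almost every light Chinese design with windows in $[\sqrt n,2\sqrt n]$ identifies every set of at most $\frac12e^{w/10}$ carriers. None identifies every set of $2^{w-1}$. The windows of minimal sum, which the original construction selects, are an exception: for large $n$ they identify only polynomially many carriers in $w$. For large $n$ and $2\le d\le c\log n/(\log\log n)^2$, the best light Chinese design for $d$ carriers has $\Theta(\sqrt n\log d)$ queries instead of $(d+1)\sqrt n$. The proof follows a reduced basis of a subring of $\mathbb Z^s$ while the windows are imposed one at a time.

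## I. INTRODUCTION

A carrier screen looks for the few members of a large population who hold one copy of a recessive risk allele. Sequencing each specimen separately is expensive, so specimens are mixed into pools and the carriers are inferred from the pooled results. The cost depends on the number of pools, $t$, and on the *weight* $w$, the number of pools that each specimen enters.

Erlich et al. [1] introduced the *light Chinese design* to keep both quantities small. It numbers the specimens, chooses $w$ moduli near $\sqrt n$, called *windows*, and forms one pool for each residue class of each window. Two specimens meet in at most one pool, so the design is $(w-1)$-disjunct. It therefore finds $d$ carriers with weight $d+1$ and about $(d+1)\sqrt n$ queries, which is nearly optimal among disjunct designs of that weight [1].

Disjunctness uses only the presence of the allele in a pool. A sequencer also measures its abundance, and in the limit of deep, error-free sequencing it returns the number of carriers. The simulations in [1] decode many more than $w-1$ carriers, and that paper closes by asking for a weaker sufficient condition for reconstruction. We study the worst-case form of this question: *how many carriers can a light Chinese design of weight $w$ always identify from exact counts?*

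For large $n$, the answer is exponential in $w$, and almost any choice of windows achieves this order. Table I summarizes the results.

**Table I. Number of carriers that are always identified ($w$ fixed, $n\to\infty$, windows in $[\sqrt n,2\sqrt n]$)**

| Light Chinese design | Carriers | Source |
|---|---|---|
| Every design | at least $w-1$ | [1] |
| Almost every design | at least $\lfloor e^{w/10}/2\rfloor$ | Theorem 13 |
| Every design | fewer than $2^{w-1}$ | Lemma 6 |
| Windows of minimal sum | $O(w^5\log^4w)$ | Corollary 16 |

The results are asymptotic. The lower bound overtakes $w-1$ only at $w=45$, and using it in full requires $n$ doubly exponential in $w$. It gives no gain at the laboratory weights $w\le8$.

### A. Related work

Disjunct designs go back to Kautz and Singleton [2]. The Chinese Remainder Sieve of Eppstein, Goodrich and Hirschberg [3] is $d$-disjunct once the product of its windows reaches $n^d$. Residue designs are also used with additive measurements, in frequency estimation [4] and sparse Fourier algorithms [5]. At a given window size, these guarantees need a number of windows linear in $d$.

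In coding theory, Lund and Potukuchi [6] proved list recovery for random puncturings of general codes of large distance, with input lists of size up to about the square of the block length. Brakensiek, Chen, Dhar and Zhang [8] obtained much stronger bounds for random Reed–Solomon codes, using the work of Levi, Mosheiff and Shagrithaya [7]. There the list sizes are fixed and the block length grows. Our sets are exponentially larger than the block length $w$.

The closest analogue is in discrete tomography. Matoušek, Přívětivý and Škovroň [9] showed that X-rays in $w$ generic real directions determine planar sets of $2^{\Omega(w/\log w)}$ points. Such arguments treat the directions as variables over one field. Integer windows cannot be treated in this way, because each window measures in a different ring.

We borrow three ideas. As in [9], we fix the pattern of collisions before choosing the measurements. As in [7], we reveal the measurements one at a time and track the surviving solutions. As in [10], we use multiplication to constrain a reduced basis of a ring. The new step combines them into a potential that loses a constant fraction of its value at every window. Our two negative results adapt the cube of Lorentz [11] and the pigeonhole argument of Alpers and Larman [12].

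Section II sets up the problem. Section III gives the upper bound, proves the lower bound for generic windows, and shows that random windows are generic. Section IV presents a decoder, and Section V concludes.

## II. THE IDENTIFICATION PROBLEM – PRELIMINARIES

### A. Notations

The specimens are $0,1,\dots,n-1$. The *Chinese design* with windows $q_1,\dots,q_w$ has one pool for each residue class modulo each $q_i$, so $t=\sum_iq_i$. Its $t\times n$ incidence matrix is $\mathbf\Phi$. The design is *light* if $\operatorname{lcm}(q_i,q_j)\ge n$ for all $i\ne j$. This holds, for example, when the windows are pairwise coprime and at least $\sqrt n$.

Logarithms are natural unless a base is shown. Norms are Euclidean, and products of vectors are taken coordinatewise. For a subspace $U\subseteq\mathbb Q^V$ and a set $V'\subseteq V$, we write $U|_{V'}$ for the projection of $U$ to the coordinates in $V'$.

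### B. Identification and Collision Patterns

**Definition 1.** A design *identifies $d$ carriers* if $\mathbf\Phi\mathbf 1_A\ne\mathbf\Phi\mathbf 1_{A'}$ for all distinct sets $A,A'$ of at most $d$ specimens.

**Definition 2.** A *stopping set* is a nonempty set of specimens that meets no pool in exactly one specimen.

**Lemma 3.** A design with no stopping set of size at most $2d$ identifies $d$ carriers.

*Proof.* The support of a nonzero vector in the kernel of $\mathbf\Phi$ is a stopping set. Apply this to $\mathbf 1_A-\mathbf 1_{A'}$. ∎

We separate the way in which specimens collide from their numerical values.

**Definition 4.** A *pattern* of size $s\ge2$ is a $w$-tuple of partitions of $V=\{1,\dots,s\}$. Let $E_i$ be the set of pairs $u<v$ that share a block of the $i$-th partition, and let $V_i$ be the set of their endpoints. Put
$$\Delta_i g=(g_u-g_v)_{(u,v)\in E_i}.$$
For $J\subseteq\{1,\dots,w\}$, define
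$$\Lambda_J=\{g\in\mathbb Z^V:\ \Delta_ig\equiv0 \pmod{q_i}\ \text{ for all } i\in J\}.$$

The lattice $\Lambda_J$ has rank $s$, contains the all-ones vector, and is closed under multiplication. It depends only on the pattern and on the windows indexed by $J$.

Distinct specimens $x_1,\dots,x_s$ define a pattern, whose $i$-th partition groups them by residue modulo $q_i$. For this pattern the vector $x=(x_v)$ lies in every $\Lambda_J$. The specimens form a stopping set exactly when $V_i=V$ for all $i$.

### C. Reduced Bases

Let $B=(b_1,\dots,b_s)$ be a lattice basis, and let $\gamma_1,\dots,\gamma_s$ be the norms of its Gram–Schmidt vectors. A lattice vector whose last nonzero coefficient is that of $b_j$ has norm at least $\gamma_j$.

We use *reduced* in the sense of Lenstra, Lenstra and Lovász. A reduced basis has the following properties [13, Propositions 1.6 and 1.12]:

- **(R1)** $\gamma_l\le\|b_l\|\le2^{s/2}\gamma_j$ whenever $l\le j$.
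- **(R2)** If the lattice has $j$ independent vectors of norm at most $\tau$, then $\|b_j\|\le2^{s/2}\tau$.

Set $\alpha=1/\log n$, so that $n^\alpha=e$. The *potential* of a basis is
$$\Psi(B)=\sum_{j=1}^s\gamma_j^{-\alpha}.$$

**Lemma 5.** Every lattice has a reduced basis that minimizes $\Psi$ among all of its bases.

*Proof.* The algorithm of [13] turns any basis into a reduced one by size reductions and swaps. A size reduction leaves every $\gamma_j$ unchanged. A swap replaces $\gamma_j,\gamma_{j+1}$ by $\gamma_j',\gamma_{j+1}'$ with the same product, where
$$\gamma_{j+1}^2\le\gamma_j'^2=\gamma_{j+1}^2+\mu^2\gamma_j^2<\tfrac34\gamma_j^2$$
and $\mu$ is the relevant Gram–Schmidt coefficient. Both new numbers therefore lie between the old ones. Since $y\mapsto e^{-\alpha y}$ is convex, the swap does not increase $\Psi$. By (R2) there are only finitely many reduced bases, so one of them attains the minimum. ∎

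We choose such a basis $B_J$ for each $\Lambda_J$, by a rule that depends only on the lattice and on $n$, and write $\Psi_J=\Psi(B_J)$. The standard basis of $\mathbb Z^V$ shows that $\Psi_\emptyset\le s$.

## III. QUERY DESIGN

### A. Constraints on Chinese Designs

**Lemma 6.** Suppose that the windows can be split into $k$ groups, each with least common multiple at most $n/2^k$. Then the design does not identify $2^{k-1}$ carriers. In particular, a design whose windows are all at most $n/2^w$ does not identify $2^{w-1}$ carriers.

*Proof.* Let $\ell_j$ be the least common multiple of group $j$. Let $u_j$ be the least multiple of $\ell_j$ that exceeds $u_1+\dots+u_{j-1}$. By induction, $u_1+\dots+u_j\le(2^j-1)n/2^k$. The $2^k$ subset sums of $u_1,\dots,u_k$ are thus distinct specimens.

Let $A$ consist of the sums with an even number of terms, and let $A'$ consist of the others. Inserting or deleting $u_j$ is a bijection from $A$ to $A'$ that preserves the residue modulo every window in group $j$. Hence $\mathbf\Phi\mathbf 1_A=\mathbf\Phi\mathbf 1_{A'}$. ∎

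### B. Generic Windows

We allow windows smaller than $\sqrt n$, since the proof is the same. The standing assumptions on the real number $D$ and the integers $w,N,n,q_i$ are
$$D\ge2,\qquad w,N\ge2,\qquad n\ge e^{20N},\qquad n^{1/D}\le q_i\le n.\tag{1}$$
For light designs we will take $D=2$.

Fix a pattern of size $s\le N$, a set $J$, and an index $i\notin J$. Write $B_J=(b_1,\dots,b_s)$. Call $j$ a *pivot* if $\Delta_ib_j$ is not in the rational span of $\Delta_ib_1,\dots,\Delta_ib_{j-1}$.

For a pivot $j$, consider the matrix whose columns are the vectors $\Delta_ib_l$ for the pivots $l\le j$. Its columns are independent. Choose a nonzero maximal minor $M_j$ by a fixed rule, and call it a *test integer*. It is determined by $n$, the pattern, $J$, $i$, $j$ and the windows indexed by $J$. In particular, it does not depend on $q_i$.

Since $\Lambda_J$ contains $(\prod_{l\in J}q_l)\mathbb Z^V$, (R2) gives $\|b_j\|\le2^{s/2}n^{w-1}$ for all $j$. Therefore
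$$0<|M_j|\le\big(s\,2^{s/2+1}n^{w-1}\big)^s\le n^{wN}.\tag{2}$$

**Definition 7.** Windows satisfying (1) are *$N$-generic* if
$$\gcd(q_i,M_j)\le n^{1/(100D)}$$
for every pattern of size at most $N$, every $J$, every $i\notin J$ and every pivot $j$.

The next lemma shows that a generic window stretches every pivot. Let
$$P_{J,i}=\sum_{j\text{ pivot}}\gamma_j^{-\alpha}$$
be the part of $\Psi_J$ that the pivots carry.

**Lemma 8.** For $N$-generic windows and a pattern of size at most $N$,
$$\Psi_{J\cup\{i\}}\le\Psi_J-\frac{0.78}{D}\,P_{J,i}.$$

*Proof.* The lattice $\Lambda_{J\cup\{i\}}$ has finite index in $\Lambda_J$. It therefore has a triangular basis
$$b_j'=m_jb_j+\sum_{l<j}c_{jl}b_l$$
with integers $m_j\ge1$ and $c_{jl}$. The Gram–Schmidt norms of this basis are $m_j\gamma_j$.

Let $j$ be a pivot. In the determinant defining $M_j$, replace the column $\Delta_ib_j$ by $\Delta_ib_j'$. The earlier pivot columns span all $\Delta_ib_l$ with $l<j$, so the new determinant is $m_jM_j$. The new column is divisible by $q_i$, and hence $q_i\mid m_jM_j$. It follows that
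$$m_j\ge\frac{q_i}{\gcd(q_i,M_j)}\ge n^{0.99/D}.$$

By the minimality in Lemma 5,
$$\Psi_{J\cup\{i\}}\le\sum_j(m_j\gamma_j)^{-\alpha}\le\Psi_J-\big(1-e^{-0.99/D}\big)P_{J,i}.$$
For $D\ge2$, concavity gives $1-e^{-0.99/D}\ge\frac2D(1-e^{-0.495})>0.78/D$. ∎

It remains to show that the pivots carry a large part of the potential. For $\tau>0$, let $U(\tau)$ be the rational span of the vectors $b_j$ of $B_J$ with $\gamma_j\le\tau$. For $V'\subseteq V$, put
$$\Psi_J(V')=\int_0^\infty\dim\big(U(\tau)|_{V'}\big)\,\alpha\tau^{-\alpha-1}\,d\tau.\tag{3}$$
Then $\Psi_J(V)=\Psi_J$.

**Lemma 9.** Assume (1), and suppose that the pattern comes from $s\le N$ distinct specimens. Then $\Psi_J\ge1$ for every $J$, and
$$\Psi_J(V_i)\le3.85\,P_{J,i}\qquad\text{for every }i\notin J.$$

*Proof.* Let $x\in\Lambda_J$ be the vector of specimens. By (1), $2^{\alpha s}\le2^{1/20}$.

The all-ones vector and $x$ are independent, with norms $\sqrt s$ and at most $n\sqrt s$. By (R2), $\gamma_1\le2^s$ and $\gamma_2\le2^sn$. Hence $\Psi_J\ge2^{-1/20}(1+1/e)>1$.

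For the second claim, let $\pi(\tau)$ be the number of pivots $j$ with $\gamma_j\le\tau$. Take a nonzero $g\in\Lambda_J$ with $\|g\|\le\tau$, and let $l$ be the index of its last nonzero coefficient. Then $\gamma_l\le\tau$, and (R1) gives $\gamma_j\le2^{s/2}\tau$ for all $j\le l$. Thus
$$\Delta_ig\in\operatorname{span}\{\Delta_ib_j:\ j\text{ a pivot},\ \gamma_j\le2^{s/2}\tau\}.\tag{4}$$

By (R1), the space $U=U(\tau)$ is spanned by lattice vectors of norm at most $2^{s/2}\tau$. Because $\Lambda_J$ is a ring, $xU$ is spanned by lattice vectors of norm at most $2^{s/2}n\tau$. Applying (4) to these spanning vectors gives
$$\dim\Delta_i(U)\le\pi(2^s\tau),\qquad\dim\Delta_i(xU)\le\pi(2^sn\tau).$$

Now suppose that $g\in U$ satisfies $\Delta_ig=0$ and $\Delta_i(xg)=0$. For $(u,v)\in E_i$ we have $g_u=g_v$ and $x_ug_u=x_vg_v$. Since $x_u\ne x_v$, this forces $g_u=g_v=0$. So every vector in the kernel of $g\mapsto(\Delta_ig,\Delta_i(xg))$ vanishes on $V_i$, and
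$$\dim\big(U(\tau)|_{V_i}\big)\le\pi(2^s\tau)+\pi(2^sn\tau).$$

For $a>0$ we have $\int_0^\infty\pi(a\tau)\,\alpha\tau^{-\alpha-1}d\tau=a^\alpha P_{J,i}$. Integrating the last inequality yields
$$\Psi_J(V_i)\le2^{1/20}(1+e)\,P_{J,i}\le3.85\,P_{J,i}.\qquad∎$$

Since $0.78/3.85>1/5$, Lemmas 8 and 9 combine as follows. For $N$-generic windows, the pattern of any $s$ distinct specimens with $2\le s\le N$ satisfies
$$1\le\Psi_{J\cup\{i\}}\le\Psi_J-\frac{\Psi_J(V_i)}{5D}\qquad(i\notin J).\tag{5}$$

**Theorem 10.** If the windows are $N$-generic, every stopping set of size $s\le N$ satisfies $s>e^{w/(5D)}$.

*Proof.* A stopping set has $s\ge2$ and $V_i=V$ for all $i$. Impose the windows one after another. By (5),
$$1\le\Psi_{\{1,\dots,w\}}\le\Big(1-\frac1{5D}\Big)^w\Psi_\emptyset<s\,e^{-w/(5D)}.\qquad∎$$

**Corollary 11.** A design with $2d$-generic windows and $w\ge5D\log(2d)$ identifies $d$ carriers.

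*Proof.* Combine Theorem 10 with Lemma 3. ∎

### C. Choosing the Query Windows

Generic windows can be drawn at random from any sufficiently long list of pairwise coprime candidates.

**Theorem 12.** Let $D,w,N,n$ satisfy (1). Let $\mathcal Q$ be any set of $K\ge w$ pairwise coprime integers in $[n^{1/D},n]$. Draw $q_1,\dots,q_w$ from $\mathcal Q$ uniformly without replacement. The windows fail to be $N$-generic with probability at most
$$D(2N)^{3wN}/K.$$

*Proof.* We may assume $K\ge2w$, since otherwise the bound exceeds $1$. There are at most $N^{wN+1}$ patterns of size at most $N$, at most $w2^w$ pairs $(J,i)$, and at most $N$ indices $j$. Fix one choice of each, and condition on the windows indexed by $J$. This determines whether $j$ is a pivot and, if it is, the test integer $M_j$.

The numbers $\gcd(q,M_j)$, for $q\in\mathcal Q$, are pairwise coprime divisors of $M_j$. By (2), at most $100DwN$ of them exceed $n^{1/(100D)}$. The window $q_i$ is conditionally uniform on at least $K/2$ candidates. A union bound therefore limits the failure probability to
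$$\frac{200\,D\,w^22^wN^{wN+3}}{K}\le\frac{D(2N)^{3wN}}K.$$
The last step uses $200w^22^w\le2^{6w}$ and $wN+3\le3wN$. ∎

**Theorem 13.** Fix $w\ge2$ and $0<\eta\le1$. Consider the light Chinese designs with $w$ windows in $I=[\sqrt n,(1+\eta)\sqrt n]$. As $n\to\infty$, the proportion of them that identify $\lfloor e^{w/10}/2\rfloor$ carriers tends to $1$. The same holds among the designs whose windows are distinct primes in $I$. For large $n$, none of these designs identifies $2^{w-1}$ carriers.

*Proof.* The last claim follows from Lemma 6. For the others, take $D=2$ and $N=\max(2,\lfloor e^{w/10}\rfloor)$. By Theorem 10 and Lemma 3, it suffices to show that almost all of the designs have $N$-generic windows. For primes this is Theorem 12, since the number of primes in $I$ tends to infinity.

Now draw $q_1,\dots,q_w$ independently and uniformly from the integers in $I$. By (2) and the divisor bound, a test integer has $n^{o(1)}$ divisors. A given divisor $m>n^{1/200}$ divides $q_i$ with probability $O_\eta(1/m)$. The number of test integers is bounded in terms of $w$. So the windows fail to be generic with probability at most $n^{-1/200+o(1)}$.

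It remains to check that a positive proportion of the tuples are light. With probability bounded away from zero, every $q_i$ is congruent to $1$ modulo each prime up to $2w^2$. Conditioned on this event, the windows are independent and uniform on a progression with $\ell=\Theta(\sqrt n)$ terms. Some two of them share a prime factor with probability at most
$$\binom w2\sum_{2w^2<p\le2\sqrt n}\Big(\frac1p+\frac1\ell\Big)^2\le\binom w2\Big(\frac1{w^2}+\frac{4\sqrt n}{\ell^2}\Big)\le\frac12+o(1).$$
Pairwise coprime windows in $I$ give a light design, which completes the proof. ∎

Theorem 12 also lets $d$ grow with $n$. We use the following result of McNew [14, Theorem 2.2]:

**(M)** There is a constant $c_0>0$ such that, for all large $y$ and all $z\ge y+1$, the interval $[z-y,z]$ contains at least $c_0\sqrt y/\log y$ pairwise coprime integers.

**Corollary 14.** Let $t^*(n,d)$ be the least number of queries in a light Chinese design that identifies $d$ carriers. There is a constant $c>0$ such that, for large $n$ and $2\le d\le c\log n/(\log\log n)^2$,
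$$\sqrt n\,\log_2d\ \le\ t^*(n,d)\ \le\ \lceil10\log(2d)\rceil\,\big(\sqrt n+n^{1/3}\big).$$

*Proof.* For the upper bound take $D=2$, $N=2d$, $w=\lceil10\log(2d)\rceil$ and $K=4(2N)^{3wN}$. Then $\log K=O(d\log^2d)$. For small $c$ and large $n$, we have $K\le n^{1/8}$ and $n\ge e^{20N}$. By (M), the interval $[\sqrt n,\sqrt n+n^{1/3}]$ contains $K$ pairwise coprime integers. Theorem 12 finds $N$-generic windows among them, and Corollary 11 applies.

For the lower bound, take any light design that identifies $d$ carriers, and let $w$ be its weight. If $2^{w-1}\le d$, Lemma 6 shows that some window exceeds $n/2^w\ge n/(2d)$, which is at least $\sqrt n\log_2d$. Otherwise $w-1>\log_2d$. A light design has at most one window below $\sqrt n$, so $t\ge(w-1)\sqrt n$. ∎

The dependence on $D$ is also of the right order. Fix integers $D,w\ge2$ and $d\ge1$, and consider windows in $[n^{1/D},2n^{1/D}]$ with $n\to\infty$. By Corollary 11 and Theorem 12, $w\ge5D\log(2d)$ is sufficient for almost all prime windows. Lemma 6, with groups of at most $D-1$ windows, shows that $w>(D-1)\lfloor\log_2(2d)\rfloor$ is necessary.

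### D. Comparison to Windows of Minimal Sum

The rule in [1] sets $\kappa=\lceil\sqrt n\rceil-1$ and chooses $w$ pairwise coprime integers above $\kappa$ with the least possible sum. These windows are too close together to be generic when $w$ is large.

**Lemma 15.** Suppose that all windows lie in $(\kappa,\kappa+\delta]$, where $\delta$ is a positive integer. Let $R$ be the least positive integer with $R>2w\log_2(R+1)$. If $\delta R\le\kappa$, the design does not identify $\delta R^2$ carriers.

*Proof.* The numbers $a+b\kappa$, with $0\le a<\delta R$ and $0\le b<R$, are $\delta R^2$ distinct specimens. If $q_i=\kappa+\sigma_i$, then
$$a+b\kappa\equiv a-b\sigma_i\pmod{q_i}.$$
The integer $a-b\sigma_i$ takes fewer than $2\delta R$ values, each at most $R$ times. The subsets of these specimens therefore produce at most $(R+1)^{2\delta Rw}<2^{\delta R^2}$ count vectors. So two distinct subsets have the same counts. ∎

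**Corollary 16.** For $w\ge2$ and $n$ sufficiently large in terms of $w$, the windows of minimal sum identify only $O(w^5\log^4w)$ carriers.

*Proof.* By (M), there are $w$ pairwise coprime integers above $\kappa$ and within $O(w^2\log^2w)$ of it. The minimal choice thus has $\sum_i(q_i-\kappa)=O(w^3\log^2w)$. Apply Lemma 15 with this sum as $\delta$, noting that $R=O(w\log w)$. ∎

The cost of avoiding this loss does not grow with $n$. For fixed $w$, the $K$ candidates needed in Theorem 12 fit, by (M), in an interval whose length depends only on $w$. For large $n$, some light design with $t=w\sqrt n+O_w(1)$ therefore identifies $\lfloor e^{w/10}/2\rfloor$ carriers.

## IV. RECONSTRUCTION ALGORITHM

### A. Expansion of Generic Designs

Theorem 10 concerns sets whose members collide in every window. For decoding we also need to control sets whose members collide in only some windows. Write $\Gamma(A)$ for the set of pools that meet $A$.

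**Theorem 17.** Suppose that the windows are $N$-generic. Every set $A$ of $s$ specimens, $2\le s\le N$, has a member that shares fewer than $250D\log s$ of its pools with the rest of $A$. Consequently,
$$|\Gamma(A)|\ge s\,(w-250D\log s).\tag{6}$$

*Proof.* Suppose that there is no such member. In the pattern of $A$, each $v\in V$ then lies in at least $k=\lceil250D\log s\rceil$ of the sets $V_i$. Assign exactly $k$ such indices $i$ to each $v$. Note that $w\ge k>132$.

Let $h=\lceil k/2\rceil$. Call $J$ *balanced* if, for every $v$, it contains fewer than $h$ of the indices assigned to $v$. In that case each $v$ lies in at least $k/2$ of the sets $V_i$ with $i\notin J$.

Any subspace $U\subseteq\mathbb Q^V$ projects isomorphically onto some set $W$ of $\dim U$ coordinates, and then $\dim(U|_{V_i})\ge|W\cap V_i|$. Summing over $i$ and using (3), we obtain for balanced $J$
$$\sum_{i\notin J}\Psi_J(V_i)\ge\frac k2\,\Psi_J.\tag{7}$$

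Draw $T=\lfloor w/11\rfloor\ge w/12$ indices independently and uniformly from $\{1,\dots,w\}$. Let $J_m$ be the set of indices seen in the first $m$ draws. Put $Y_m=\Psi_{J_m}$ if $J_m$ is balanced, and $Y_m=0$ otherwise. An unbalanced set stays unbalanced, so (5) and (7) give
$$\mathbb E\,Y_{m+1}\le\Big(1-\frac{k}{10Dw}\Big)\mathbb E\,Y_m.$$
Since $Y_0\le s$, it follows that
$$\mathbb E\,Y_T\le s\,e^{-k/(120D)}<\frac1s\le\frac12.$$

On the other hand, $J_T$ is unbalanced with probability at most
$$s\binom Th\Big(\frac kw\Big)^h\le s\Big(\frac{2e}{11}\Big)^h\le s\,2^{-h}\le\frac12.$$
Since $\Psi_J\ge1$ for every $J$, this gives $\mathbb E\,Y_T\ge1/2$, a contradiction.

To obtain (6), repeatedly delete such a member from $A$. Each deletion, including that of the last specimen, removes at least $w-250D\log s$ pools from $\Gamma(A)$. ∎

### B. Pattern Consistency Followed by Peeling

The decoder starts with the baseline algorithm of [1] and ends with the standard peeling procedure.

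1. Let $C$ be the set of specimens all of whose pools have a positive count.
2. While $C$ is nonempty, find a pool that contains exactly one member of $C$. Report the current count of that pool as the member's carrier status. Subtract this value from the member's $w$ pools, and delete the member from $C$.

**Theorem 18.** Suppose that the windows are $2d$-generic, that $w>500D\log(2d)$, and that there are at most $d$ carriers.

(a) With exact counts, Step 1 returns fewer than $2d$ specimens and Step 2 finds the carriers.

(b) The carriers remain uniquely determined if at most $w/4$ of the counts are changed arbitrarily.

*Proof.* (a) The set $C$ contains every carrier, and $|\Gamma(C)|\le wd$. By (6), any $2d$ specimens meet more than $wd$ pools. Hence $|C|<2d$. By Theorem 10, no subset of $C$ is a stopping set, so Step 2 always finds a pool. At every stage, the current count of a pool is the number of carriers of $C$ that it contains. Each reported value is therefore correct.

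(b) Let $A\ne A'$ be sets of at most $d$ specimens. If their symmetric difference has one member, their counts differ in $w$ pools. Otherwise Theorem 17 gives more than $w/2$ pools that contain exactly one member of the symmetric difference. In both cases the count vectors differ in more than $w/2$ positions. ∎

## V. CONCLUSION

With exact counts, fixed weight $w$ and large $n$, a typical light Chinese design with windows near $\sqrt n$ identifies $2^{\Theta(w)}$ carriers, and no choice of such windows improves the order of the exponent. Minimizing the sum of the windows saves only $O_w(1)$ queries and reduces this number to a polynomial in $w$. The upper bounds concern Chinese designs and do not restrict arbitrary pooling matrices.

Two questions remain open here. The base of the exponential lies between $e^{1/10}$ and $2$, and we have not determined it. Also, the union bound over patterns confines Corollary 14 to $d\le c\log n/(\log\log n)^2$. We do not know whether $O(\log d)$ random windows near $\sqrt n$ still suffice when $d$ is a small power of $n$.
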